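# Noisy Riemannian Gradient Descent for Eigenvalue Computation When Almost Half of the Gradients Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing worst-case analyses of noisy Riemannian gradient descent and of the noisy power method require every matrix–vector product to be accurate. We show that a majority is enough. An adaptive adversary may replace any fixed fraction below one half of the products by arbitrary vectors, and may also perturb all the others. An error-corrected Riemannian gradient descent still finds a leading eigenvector, with a step size independent of the eigengap and only logarithmic losses in cost and noise tolerance. With momentum and variance reduction, and under a mild side condition, the losses become constant factors relative to the best known guarantee without corruption. The fraction one half is optimal.

**Keywords:** Principal component analysis, adversarial noise, query complexity

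## 1. Introduction

Principal component analysis and many spectral methods need a leading eigenvector of a symmetric matrix $A\in\mathbb R^{d\times d}$ that is available only through inexact products. Let its eigenvalues be $\lambda_1=\dots=\lambda_k>\lambda_{k+1}\ge\dots\ge\lambda_d$. Put $\Delta=\lambda_k-\lambda_{k+1}$, and let $L\ge\lambda_1-\lambda_d$. We seek a vector whose angle $\theta$ to the leading eigenspace satisfies $\sin^2\theta\le\mathrm{tol}$, starting from a unit vector $w_0$ with $\cos\theta_0\ge\gamma$. Noisy Riemannian gradient descent (NRGD) is the iteration

$$w'_{t+1}=w_t+\eta(I-w_tw_t^\top)(Aw_t+\varepsilon_t),\qquad w_{t+1}=w'_{t+1}/\|w'_{t+1}\|.\tag{1}$$

Chen, Xu and Li (2022, Theorem 1) proved linear convergence of (1) when, for $\lambda_1=1$, the step size is $O(\Delta)$ and every error is at most a sufficiently small multiple of $\gamma\Delta$. This takes $\widetilde O(\Delta^{-2})$ steps. The strongest guarantee of this kind that we know is due to Aguié, Even and Massoulié (2026). Their accelerated method takes $O(\sqrt{L/\Delta}\log\frac1{\gamma\,\mathrm{tol}})$ steps if every error is $O(\Delta\min\{\gamma,\sqrt{\mathrm{tol}}\})$.

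These methods cannot survive even one arbitrary error, because it can make the iterate orthogonal to the leading eigenspace. Repeating each product and voting does not help against a global corruption budget. In a run of $T$ steps, a fraction $1/T$ of the answers controls one step completely. This leads to the question:

*Can the same convergence be guaranteed when the noise bound holds for only a majority of the products, chosen by an adversary?*

We answer it by using linearity. A random combination of earlier queries has a predictable answer, so it tests the whole history, and the method rewinds when a test fails. The tests can themselves be corrupted. The main difficulty is that a history near the rejection threshold can be made to pass or fail by small noise alone, at no cost to the adversary's budget. We discount errors by their age in a way that makes such rounds provably rare.

Our main **contributions** are the following.

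1. NRGD can be made to tolerate any corruption fraction below $1/2$, with step size $1/L$ in every dimension and logarithmic losses (Theorem 2).
2. A momentum version tolerates the same corruption with $O(\sqrt{L/\Delta}\log\frac1{\gamma\,\mathrm{tol}})$ products. The remaining products may have errors of order $\Delta\min\{\gamma,\sqrt{\mathrm{tol}},(\Delta/L)^a\}$, for any fixed $a>0$ (Theorem 3).
3. No algorithm can improve the fraction $1/2$, or improve the noise levels $\gamma\Delta$ and $\Delta\sqrt{\mathrm{tol}}$ by more than constants (Proposition 4).

**Organization.** Section 2 reviews earlier work and Section 3 states the convergence results. Section 4 develops the error correction, and Section 5 combines it with variance reduction. Section 6 concludes. All proofs are in the appendix.

## 2. Related Works

Hardt and Price (2014) analyzed the power method under adversarial noise, and Balcan et al. (2016) refined the dependence on the gap. The momentum method of Xu et al. (2018) was studied under such noise by Xu and Li (2022) and Aguié et al. (2026). These analyses also cover several eigenvectors, which we do not, but they bound the error at every step. Outlier-robust PCA (Diakonikolas et al., 2023) concerns a different model, in which data points are corrupted rather than answers to adaptive queries.

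Several of our tools are classical:

- Rewinding after a failed test comes from feedback coding, noisy search and interactive coding (Berlekamp, 1964; Feige et al., 1994; Schulman, 1996).
- Weighting decoded blocks by confidence is due to Forney (1966).
- Linear checks of matrix products go back to Freivalds (1977) and Huang and Abraham (1984).
- Our real-valued code is a standard random construction in the spirit of Kashin (1977) and Candès and Tao (2005).
- Section 5 uses the control variate of Johnson and Zhang (2013).

To our knowledge, the age-discounted tests, their analysis and the resulting eigenvector guarantees are new. Table 1 compares the results.

**Table 1.** Guarantees up to constants for $L=\lambda_1=1$. Here $\omega=\min\{\gamma,\sqrt{\mathrm{tol}}\}$ and $\Lambda=\log(10/\omega)$, and $\delta,a>0$ are fixed.

| Reference | Products | Error of accurate products | Arbitrary products |
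|---|---|---|---|
| Chen et al. (2022) | $\widetilde O(\Delta^{-2})$ | at most $\gamma\Delta$ | none |
| Hardt and Price (2014) | $\Lambda/\Delta$ | $\omega\Delta$ | none |
| Aguié et al. (2026) | $\Lambda/\sqrt\Delta$ | $\omega\Delta$ | none |
| Theorem 2, NRGD | $\widetilde O(1/\Delta)$ | $\widetilde\Omega(\omega\Delta)$ | fraction $1/2-\delta$ |
| Theorem 2, momentum | $\widetilde O(1/\sqrt\Delta)$ | $\widetilde\Omega(\omega\Delta)$ | fraction $1/2-\delta$ |
| Theorem 3 | $\Lambda/\sqrt\Delta$ | $\min\{\omega,\Delta^a\}\Delta$ | fraction $1/2-\delta$ |

## 3. Noisy Riemannian Gradient Descent with Corrupted Gradients

### 3.1. Notations and notions

Let $\Pi$ project onto the leading eigenspace, let $\Pi^\perp=I-\Pi$, and define $\cos\theta(v)=\|\Pi v\|/\|v\|$. Normalizing the zero vector gives zero. Fix $\gamma,\mathrm{tol}\in(0,1]$, with $\omega$ and $\Lambda$ as in Table 1. Subscripts on $O(\cdot)$ list the parameters on which the constant depends.

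An algorithm fixes its number $Q$ of queries in advance and then chooses the queries adaptively. The answer $y$ to a query $v$ is *accurate* if
$$\|y-Av\|\le\rho\|v\|.$$
For $\rho>0$ and $\delta\in(0,1/2]$, a *$(\rho,\delta)$-oracle* gives at least $(1/2+\delta)Q$ accurate answers and is otherwise unrestricted. It knows $A$, the algorithm and all random numbers drawn so far. The algorithm is given $\Delta,L,\gamma,\mathrm{tol},\delta$ and the bound $\rho$.

Besides (1) we use the momentum iteration
$$v_{t+1}=2v_t-v_{t-1}+L^{-1}(Av_t+\zeta_t-\mu v_t),\qquad v_{-1}=0,\quad v_0=w_0.\tag{2}$$
As in earlier accelerated methods, it needs a parameter inside the gap. Whenever (2) is used, we assume that some $\mu\in[\lambda_{k+1}+\Delta/4,\ \lambda_1-\Delta/4]$ is given. Querying $v_t/\|v_t\|$ with error $\varepsilon_t$ gives $\zeta_t=\|v_t\|\varepsilon_t$.

For (1), take $0<\eta\le1/L$ and $r=\eta\Delta$. For (2), take $r=\sqrt{\Delta/L}$. In both cases $\theta_t$ is the angle of the $t$-th iterate, and
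$$q=1-r/3,\qquad T=\lceil6\Lambda/r\rceil,\qquad\text{so that}\quad q^T\le\omega^2/100.$$

### 3.2. Convergence argument

Our error correction controls the total squared error of a run, and not each error separately. We therefore start with an averaged form of the tangent argument of Hardt and Price.

**Proposition 1.** *Let $\bar\varepsilon=\sup_t r\sum_{s\le t}q^{t-s}\|\varepsilon_s\|$, and suppose that $\bar\varepsilon\le\gamma\Delta/192$. Then for every $t$,*
$$\tan\theta_t\le2q^t\tan\theta_0+\frac{64\bar\varepsilon}\Delta\quad\text{for (1)},\qquad \sin\theta_t\le\frac{24q^t}\gamma+\frac{768\bar\varepsilon}\Delta\quad\text{for (2)}.$$

Since $\bar\varepsilon\le3\sup_t\|\varepsilon_t\|$, this already allows a gap-independent step size in every dimension. Chen et al. (2022, Theorem 2) obtained such a step size for $d=2$. Our first main result drops the noise bound on almost half of the products.

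**Theorem 2.** *There is $C=C(\delta)$ with the following property. Suppose that*
$$\rho\le\frac{\Delta\min\{\gamma,\sqrt{\mathrm{tol}}\}}{C\sqrt{\Lambda\log T}}.$$
*Run $T$ steps of (1) or (2) through the routine of Proposition 7(1). This takes $O_\delta(T\log T\log\log T)$ queries. Against every $(\rho,\delta)$-oracle, $\sin^2\theta_T\le\mathrm{tol}$ with probability at least $1-e^{-T}$.*

Two remarks are in order.

1. The corrupted answers may be placed anywhere. For instance, the first or last 49% may come from a different matrix.
2. The result is global, since a uniformly random $w_0$ has $\cos\theta_0=\Omega(\sqrt{k/d})$ with probability $0.99$.

### 3.3. Refined analysis: constant-factor losses

**Theorem 3.** *For every $a\in(0,1]$ there is $C=C(\delta,a)$ with the following property. Suppose that $\mu$ is given and*
$$\rho\le\frac\Delta C\min\left\{\gamma,\ \sqrt{\mathrm{tol}},\ (\Delta/L)^a\right\}.\tag{3}$$
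*The algorithm of Section 5 makes $O_{\delta,a}(\Lambda\sqrt{L/\Delta})$ queries. Against every $(\rho,\delta)$-oracle, its output satisfies $\sin^2\theta\le\mathrm{tol}$ with probability at least $1-e^{-T}$.*

We make three remarks.

1. The last term in (3) is inactive when $\mathrm{tol}\le(\Delta/L)^{2a}$. Up to constants, it is also inactive for a random start with $d/k\ge(L/\Delta)^{2a}$. In these cases, corrupting 49% of the products costs only constant factors. Theorem 2 needs no such condition.
2. In sufficiently high dimension, $\Omega(\sqrt{L/\Delta}\log d)$ queries are necessary without a warm start, even for exact products (Simchowitz et al., 2018).
3. The theorems count products. Their constants are large, and our decoder uses exhaustive search, which takes time exponential in $T$ in Theorem 3. A polynomial-time variant comes from Proposition 7(2) with the batch task omitted. It uses $O_{\delta,a}(T)$ queries and $O_{\delta,a}(dT^2)$ operations, and by Proposition 1 it tolerates $\rho$ of order $\omega\Delta/\sqrt{\Lambda T^a}$.

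Standard indistinguishability arguments give the limits of the model.

**Proposition 4.** *For each algorithm and each item below, there are an instance with $k=1$, $L=\Delta$, $\mu=\Delta/2$ and an oracle with the stated behavior.*

1. *At least $\lfloor Q/2\rfloor$ answers are exact, yet $\sin^2\theta\ge1/2$ with probability at least $1/2$.*
2. *Given $\vartheta\in(0,\pi/4]$, all answers are accurate for $\rho=\Delta\sin\vartheta$, yet $\theta\ge\vartheta$ with probability at least $1/2$.*
3. *We have $\cos\theta_0=\gamma$ and all answers are accurate for $\rho=2\gamma\Delta$, yet $\cos\theta\le2\gamma$ with probability at least $1-2(Q+1)e^{-(d-1)\gamma^2/2}$.*

## 4. Error Correction for Adaptive Products

### 4.1. Answers with confidence

The *margin* of a block of queries is the fraction of accurate answers minus the fraction of inaccurate ones. The overall margin is at least $2\delta$.

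Each routine below returns a result and a *confidence* $\kappa\in[0,1]$. Its *score* is $\kappa$ if the result is right, in a sense that we specify, and $-\kappa$ otherwise. We will keep the score almost as large as the margin.

**Lemma 5.** *Let $\alpha\in(0,1/4)$ and $n\ge C_0\alpha^{-3}b$, where $C_0$ is an absolute constant. There are $c_1,\dots,c_n\in\mathbb R^b$ with $\sum_ic_ic_i^\top\preceq4nI$ and a decoder with the following property. It receives $y_i\in\mathbb R^d$, weights $\kappa_i\in[0,1]$ and $\nu\ge0$. It returns $\widehat X\in\mathbb R^{d\times b}$ and a confidence. Suppose that a matrix $X$ and a set $H$ satisfy*
$$\sum_{i\in H}\|y_i-Xc_i\|^2\le4n\nu^2,$$
*and call $\widehat X$ right if $\|\widehat X-X\|_F\le48\alpha^{-3/2}\nu$. Then the score is at least $m(H)-2\alpha$, where*
$$m(H)=\frac1n\Big(\sum_{i\in H}\kappa_i-\sum_{i\notin H}\kappa_i\Big).$$

To *encode* a matrix $Z$ with $b$ columns, we query $Zc_1,\dots,Zc_n$ and decode with unit weights and $\nu=\rho\|Z\|_F$. Taking $H$ to be the set of accurate answers shows that this estimates $AZ$ with score at least the margin minus $2\alpha$.

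### 4.2. Rewinding

Partial results are kept on a stack $P$. Let $P^-$ be $P$ without its top entry, or the empty stack if $P$ is empty.

> **Algorithm 1: Rewinding with confidence**
>
> Start with an empty stack and height $h=0$.
>
> In round $\tau=0,1,\dots$, let $j=|P|$. For each of $P$ and $P^-$, obtain a verdict (pass or fail) and a candidate next entry. The empty stack always passes. Obtain one confidence $\kappa_\tau$, and make one move:
>
> - **Advance.** If $P$ passes, set $h\leftarrow h+\kappa_\tau$. If now $h>j$, push the candidate of $P$.
> - **Retreat.** If $P$ fails, and either $h-\kappa_\tau\ge j-1$ or $P^-$ fails, set $h\leftarrow h-\kappa_\tau$. If now $h\le j-1$, pop the top entry.
> - **Turn.** Otherwise, replace the top entry by the candidate of $P^-$ and set $h\leftarrow2(j-1)-h+\kappa_\tau$.

The algorithm maintains $|P|=\lceil h\rceil$. For the analysis, certain stacks are declared *safe* at each time. The empty stack must be safe, prefixes of safe stacks must be safe, and a safe stack must remain safe at later times.

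We also designate some rounds as *sound*. In a sound round, each of $P$ and $P^-$ must pass if it is safe. A sound round $\tau$ is *gray* if it advances or turns, and the resulting stack is not safe at time $\tau+1$.

**Lemma 6.** *At the end of Algorithm 1, let $g$ be the length of the longest safe prefix of the stack. Then*
$$\min\{h,2g-h\}\ge\sum_{\tau\text{ sound}}\kappa_\tau-\sum_{\tau\text{ not sound}}\kappa_\tau-2\,\#\{\text{gray rounds}\}.$$

### 4.3. Simulation

An *adaptive task* of length $T$ is a rule that chooses $w_t$, with $\|w_t\|\le1$, from arbitrary earlier replies $y_0,\dots,y_{t-1}$. A result is a pair $(W,Y)$ of $d\times T$ matrices obeying the rule. Its error is $\|Y-AW\|_F$.

A *batch task* of length $T$ is a $d\times T$ matrix $V$ with $\|V\|_F\le1$. A result is a matrix $X$, and its error is $\|X-AV\|_F$.

**Proposition 7.** *Let $T\ge3$ be any integer and let $a\in(0,1]$. Each routine below uses a fixed number of queries. Against any oracle, its score is at least its margin minus $\delta$, with probability at least $1-e^{-T}$.*

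1. *The first routine solves an adaptive task with $O_\delta(T\log T\log\log T)$ queries. Right means error $O_\delta(\rho\sqrt{T\log T})$.*
2. *The second solves an adaptive task and a batch task together with $O_{\delta,a}(T)$ queries. Right means errors $O_{\delta,a}(\rho T^{(1+a)/2})$ and $O_{\delta,a}(\rho)$, respectively.*

Both routines run Algorithm 1. The first tests the average squared error over time windows of all lengths. The second tests a single sum, in which a squared error of age $j$ has weight $j^{-1-a}$. Appendix C specifies the tests. Applying Algorithm 1 once more, on top of the second routine, gives the following.

**Corollary 8.** *Consider $J$ tasks of length $T$, each adaptive or batch, and each determined by the results of its predecessors. Against every $(\rho,\delta)$-oracle, they can be solved with $O_{\delta,a,J}(T)$ queries and probability at least $1-e^{-T}$. The errors are $O_{\delta,a,J}(\rho T^{(1+a)/2})$ for adaptive tasks and $O_{\delta,a,J}(\rho)$ for batch tasks.*

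## 5. Application to Variance-Reduced Products

Corollary 8 loses a factor $T^{a/2}$ on adaptive tasks and only a constant on batch tasks. Errors scale with the norm of the query, so we can confine the loss to small correction terms. One *cycle* from a unit starting vector consists of three tasks.

1. **Reference run (adaptive).** Run (2) to obtain $\tilde v_0,\dots,\tilde v_{T-1}$.
2. **Remeasurement (batch).** Submit the columns $\sqrt{\pi_t}\,\tilde v_t/\|\tilde v_t\|$, where
$$\pi_t=\tfrac17\big(rq^t+rq^{T-1-t}+1/T\big),\qquad \textstyle\sum_t\pi_t\le1.$$
Rescale the results to estimates $\hat y_t$ of $A\tilde v_t$.
3. **Corrected run (adaptive).** Run (2) from the same start. At step $t$, query the normalization of $v_t-\tilde v_t$, rescale the reply, and add $\hat y_t$. Use this as the estimate of $Av_t$. Output $v_T/\|v_T\|$.

The algorithm of Theorem 3 runs one cycle from $w_0$ and a second from the output of the first. All six tasks are solved through Corollary 8.

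## 6. Conclusion

A majority of accurate products suffices for leading eigenvector computation, and half does not. The price is logarithmic in general and constant under (3). We have not removed the term $(\Delta/L)^a$ from (3), nor attained Theorem 3 with polynomial-time decoding. Both questions remain open, as does the extension to several eigenvectors.

## Appendix A. Proofs of Proposition 1 and Theorem 2

Put $f_t=4r\|\varepsilon_t\|/\Delta$. For each iteration we construct $\phi_t\ge0$ with $\phi_0\le1/\gamma$ such that
$$\phi_{t+1}\le\frac{q\phi_t+f_t(1+\phi_t)}{1-f_t(1+\phi_t)}\le q\phi_t+2f_t(1+\phi_t)^2\quad\text{if }f_t(1+\phi_t)\le\tfrac12.\tag{4}$$
The second inequality is algebraic, so only the first needs checking.

**Iteration (1).** Take $\phi_t=\tan\theta_t$. Without noise, the update multiplies $\Pi w_t$ by $m_t=1+\eta(\lambda_1-w_t^\top Aw_t)\in[1,2]$. It multiplies each other eigencoordinate by a number in $[0,m_t-r]\subseteq[0,qm_t]$. The noise term has norm at most $f_t$. Dividing both components by $m_t\cos\theta_t$ and using $1/\cos\theta_t\le1+\phi_t$ gives (4).

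**Iteration (2).** Write $v_{t+1}=2Bv_t-v_{t-1}+\zeta_t/L$, where $B=I+(A-\mu I)/(2L)$. On the range of $\Pi^\perp$, the eigenvalues of $B$ lie in $[1/2,1-r^2/8]$. On that subspace let $S=(I-B^2)^{1/2}\succeq(r/3)I$.

The leading eigenvalue of $B$ lies in $[1+r^2/8,1+3r^2/8]$. Write it as $(\ell+\ell^{-1})/2$ with $\ell>1$. Then
$$r\le\ell-\ell^{-1}\le2r,\qquad 1+r/2\le\ell\le3,\qquad\ell^{-1}\le q.$$
Define
$$x_t=\Pi(v_t-\ell^{-1}v_{t-1}),\qquad z_t=\big(\Pi(v_t-\ell v_{t-1}),\ \Pi^\perp(Bv_t-v_{t-1}),\ S\Pi^\perp v_t\big).$$
A noiseless step multiplies the first block of $z_t$ by $\ell^{-1}$. It applies the orthogonal matrix $\begin{pmatrix}B&-S\\S&B\end{pmatrix}$ to the other two blocks. The noise adds $(\Pi\zeta_t,B\Pi^\perp\zeta_t,S\Pi^\perp\zeta_t)/L$, whose norm is $\|\zeta_t\|/L$. Hence
$$x_{t+1}=\ell x_t+\Pi\zeta_t/L,\qquad\|z_{t+1}\|\le\|z_t\|+\|\zeta_t\|/L.\tag{5}$$

We also have $\|\Pi^\perp v_t\|\le3\|z_t\|/r$ and $(\ell-\ell^{-1})\Pi v_t=\ell x_t-\ell^{-1}z_t^{(1)}$, where $z_t^{(1)}$ is the first block. Thus $\|\Pi v_t\|$ lies between $(\|x_t\|-\|z_t\|)/(2r)$ and $(3\|x_t\|+\|z_t\|)/r$. It follows that
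$$\frac{\|v_t\|}L\le\frac{4r}\Delta(\|x_t\|+\|z_t\|),\qquad\sin\theta(v_t)\le12\frac{\|z_t\|}{\|x_t\|}.\tag{6}$$
The second bound is trivial unless $\|z_t\|\le\|x_t\|/2$. Relations (5) and (6) hold for any initial values. For those in (2), $\|x_0\|=\cos\theta_0$ and $\|z_0\|=1$. Taking $\phi_t=\|z_t\|/\|x_t\|$ gives (4).

**Solving the recursion.** Let $b=4\bar\varepsilon/\Delta\le\gamma/48$, and extend a finite error sequence by zeros. Then $\sum_{s\le t}q^{t-s}f_s\le b$ for all $t$. Multiplying by $q^t$ and summing over $t$ gives $\sum_sq^sf_s\le(1+q)b\le2b$.

We claim that $\phi_t\le2q^t\phi_0+16b$. Suppose this holds for all $s<t$. Then $f_s(1+\phi_s)\le b(2+2/\gamma)\le1/2$ and $(1+\phi_s)^2\le8+8q^{2s}\phi_0^2$. By (4) and $q\ge2/3$,
$$\phi_t\le q^t\phi_0+16\sum_{s<t}q^{t-1-s}f_s(1+q^{2s}\phi_0^2)\le q^t\phi_0+16b+48b\,q^t\phi_0^2.$$
Since $48b\phi_0\le1$, the claim follows. Together with (6), it proves Proposition 1. ∎

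**Proof of Theorem 2.** The margin is at least $2\delta$. So, with the stated probability, the routine has positive score and its result is right. By Cauchy–Schwarz,
$$\bar\varepsilon\le\Big(3r\sum_t\|\varepsilon_t\|^2\Big)^{1/2}=O_\delta(\rho\sqrt{\Lambda\log T}).$$
This is at most $\omega\Delta/1600$ for large $C$. Proposition 1 then gives $\sin\theta_T\le0.24\,\omega+0.48\,\omega<\sqrt{\mathrm{tol}}$. ∎

## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Draw the $c_i$ as independent standard Gaussian vectors. The usual Gaussian operator norm bound gives $\sum_ic_ic_i^\top\preceq4nI$ with probability more than $1/2$.

For a fixed unit vector $x$, we have $\mathbb P(|c_i^\top x|\le\alpha/4)\le\alpha/4$. By Hoeffding's inequality, at most $\alpha n/2$ indices satisfy $|c_i^\top x|\le\alpha/4$, except with probability $e^{-\alpha^2n/8}$. In that case, $\sum_{i\in U}(c_i^\top x)^2\ge\alpha^3n/32$ for every set $U$ with $|U|\ge\alpha n$.

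Take a union bound over an $\alpha^{3/2}/24$-net of the sphere, of size at most $(72\alpha^{-3/2})^b$, and extend to the sphere using the operator norm bound. For large $C_0$, this yields a choice of the $c_i$ that also satisfies
$$\sum_{i\in U}c_ic_i^\top\succeq\frac{\alpha^3n}{144}I\qquad\text{whenever }|U|\ge\alpha n.\tag{7}$$

Call a set $U$ consistent if some $\widehat X$ has $\sum_{i\in U}\|y_i-\widehat Xc_i\|^2\le4n\nu^2$. The decoder finds a consistent $U$ maximizing $m(U)$. It returns a corresponding $\widehat X$ and $\kappa=\max\{m(U),0\}$. Since $H$ is consistent, $m(U)\ge m(H)$.

If $|U\cap H|\ge\alpha n$, then $\sum_{i\in U\cap H}\|(\widehat X-X)c_i\|^2\le16n\nu^2$. By (7) the result is right, and its score is $\kappa\ge m(H)$.

Otherwise, $m(U)+m(H)\le2|U\cap H|/n\le2\alpha$. In particular $m(H)\le\alpha$. Hence the score is at least $-\kappa\ge m(H)-2\alpha$. ∎

**Proof of Lemma 6.** Track $\Phi=\min\{h,2g-h\}$, which starts at zero. The passage of time cannot decrease $g$, and neither can an advance. A retreat decreases $g$ only when the whole stack is safe, and then $\Phi=h$ both before and after. A turn is a retreat followed by an advance, of total length $\kappa_\tau$. So every round changes $\Phi$ by at least $-\kappa_\tau$.

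It remains to show that a sound round that is not gray gains at least $\kappa_\tau$. Below, $h$, $g$ and $j$ refer to the start of the round.

- After an advance, the stack is safe. The new potential is $h+\kappa_\tau\ge\Phi+\kappa_\tau$.
- In a retreat, $P$ is unsafe, so $g\le j-1$. If $P^-$ also fails, then $g\le j-2$. In either case $h-\kappa_\tau\ge g$, and the new potential is at least $2g-h+\kappa_\tau$.
- In a turn, $g\le j-1$ and the new stack is safe. The new potential is $2(j-1)-h+\kappa_\tau\ge\Phi+\kappa_\tau$.

Summing over the rounds proves the lemma. ∎

## Appendix C. Proofs of Proposition 7 and Corollary 8

### C.1. The routine

Set $\alpha=\delta/10$ and $N=\lceil C_0\alpha^{-3}T\rceil$. Choose an accuracy $\xi$ and a family $\mathcal K$ of nonincreasing weight functions on the ages $j\ge1$:

- For part (1), $\xi=\alpha/11$. The family consists of $K(j)=\mathbf 1\{j\le m\}/m$ for $m=(1+\xi)^i$, $0\le i\le\lceil\log_{1+\xi}N\rceil$.
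- For part (2), $\xi=\frac1{10}e^{-2/(a\alpha)}$. The only member is $K(j)=j^{-1-a}$.

Put
$$p=\Big\lceil8\xi^{-2}\log\frac{8|\mathcal K|}\alpha\Big\rceil,\qquad F^2=3+4\sum_{K\in\mathcal K}\sum_{j\ge1}K(j),\qquad\nu=48\alpha^{-3/2}\rho F.$$

We run $N$ rounds of Algorithm 1. A stack entry consists of a query of the adaptive task, a reply, and a *stamp*, which is the round in which it was pushed. After its first $T$ steps, the task continues with zero queries. For part (2), fix code vectors $c_0,\dots,c_{N-1}\in\mathbb R^T$ from Lemma 5.

In round $\tau$, encode one matrix $Z_\tau$ with the following columns:

- the next query of the task after $P$, and the next query after $P^-$;
- the normalization of $Vc_\tau$ in part (2), or zero in part (1);
- a block of probes $WD\Gamma$ for each of the two stacks and each $K\in\mathcal K$.

Here $W$ and $Y$ hold that stack's queries and replies. The diagonal matrix $D$ has the value $\sqrt{K(\tau-s)}$ for the entry stamped $s$. The matrix $\Gamma$ has $p$ columns of fresh independent $N(0,1/p)$ variables.

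A stack passes if, for every $K$, the decoded estimate of $AWD\Gamma$ is within $\nu/\xi$ of $YD\Gamma$ in Frobenius norm. The decoder also supplies the candidate replies and the confidence $\kappa_\tau$. Each round uses $O_\delta(p|\mathcal K|)$ queries, which gives both stated counts.

### C.2. Sound rounds

For a fixed $M\ne0$, the ratio $\|M\Gamma\|_F^2/\|M\|_F^2$ is a convex combination of $\chi^2_p/p$ variables. By Jensen's inequality it obeys their Chernoff bound. It therefore lies in $[1-\xi,1+\xi]$ except with probability $2e^{-p\xi^2/8}$.

Call the probes of a round *good* if this holds for all the nonzero matrices $M=WD$ and $M=(Y-AW)D$. These matrices are fixed before $\Gamma$ is drawn, so the probes are good with conditional probability at least $1-\alpha$. By Azuma's inequality, at most $2\alpha N$ rounds have bad probes, except with probability $e^{-\alpha^2N/2}\le e^{-T}$. We work on this event.

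Good probes give $\|Z_\tau\|_F\le F$. Declare a round *sound* if its probes are good and its decoding is right. Its total decoding error is then at most $\nu$. Lemma 5 and the count of bad probes give
$$\sigma:=\frac1N\Big(\sum_{\text{sound}}\kappa_\tau-\sum_{\text{not sound}}\kappa_\tau\Big)\ge\text{margin}-6\alpha.\tag{8}$$

Give an entry $(w,y)$ stamped $s$ the *mass* $e_s=(\xi/\nu)^2\|y-Aw\|^2$. At most one entry has each stamp. Define the *load* of a stack by
$$R_\tau(P)=\max_{K\in\mathcal K}\sum_{s\in P}K(\tau-s)e_s,$$
and declare $P$ *safe* at time $\tau$ if $R_\tau(P)\le1-4\xi$. The load cannot increase with time or under taking prefixes, as Section 4.2 requires.

In a sound round, the largest test statistic of a stack, in units of $\nu/\xi$, is within $\xi\sqrt{R_\tau}+\xi$ of $\sqrt{R_\tau}$. Since $\xi\le1/10$, every safe stack passes, and every passing stack has load at most $1+5\xi$. A gray round $u$ therefore has three properties:

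- **(G1)** The entries stamped before $u$ that survive round $u$ have load at most $1+5\xi$ at time $u$.
- **(G2)** An entry stamped $u$ has mass at most $\xi^2$.
- **(G3)** The stack after round $u$ has load greater than $1-4\xi$ at time $u+1$.

Removed entries never return. So an entry on the stack has survived every round since its stamp.

### C.3. There are at most $\alpha N$ gray rounds

Let $G$ be the set of gray rounds.

**Part (1).** Fix $u\in G$. By (G3), there is an interval $I$ of rounds ending at $u$ whose stamps carry mass greater than $(1-4\xi)|I|$ on the stack after round $u$.

A maximal run of $j$ non-gray rounds in $I$ is followed immediately by a gray round. Apply (G1) there, with a window length in $[j,(1+\xi)j]$. This bounds the mass of the run by $(1+5\xi)(1+\xi)j\le(1+7\xi)j$. Together with (G2),
$$(1-4\xi)|I|<(1+7\xi)|I\setminus G|+\xi^2|I\cap G|\le(1+7\xi)|I|-|I\cap G|.$$
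Thus $|I\cap G|\le11\xi|I|$.

Choose such an interval for the last gray round, then for the last gray round before that interval, and so on. These intervals are disjoint and cover $G$. Hence $|G|\le11\xi N=\alpha N$.

**Part (2).** List $G$ as $u_1<u_2<\cdots$, and put $u_0=-1$ and $n_i=u_i-u_{i-1}$. For $\tau>u_i$, let $E_i(\tau)$ be the load at time $\tau$ of the stack as it stood after round $u_i$. Set $E_0=0$.

Let $O_i(\tau)$ be the part of $E_i(\tau)$ that comes from stamps at most $u_{i-1}$. It is also defined at $\tau=u_i$, it is nonincreasing in $\tau$, and $O_i\le E_{i-1}$. Put
$$\bar R=1+6\xi,\qquad b_i(\tau)=\Big(1+\frac{\tau-u_i}{n_i}\Big)^{-1-a}.$$

Entries stamped strictly between $u_{i-1}$ and $u_i$ have age less than $n_i$ at time $u_i$. By (G1), their load at that time is at most $1+5\xi-O_i(u_i)$. Their load at time $\tau$ is at most $b_i(\tau)$ times this amount. By (G2), an entry stamped $u_i$ contributes at most $\xi^2(\tau-u_i)^{-1-a}\le4\xi^2b_i(\tau)$. Therefore
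$$E_i(\tau)-O_i(\tau)\le b_i(\tau)\big(\bar R-O_i(\tau)\big),$$
which implies
$$\bar R-E_i(\tau)\ge(1-b_i(\tau))\big(\bar R-E_{i-1}(\tau)\big).$$

Iterate this inequality at $\tau=u_i+1$, where (G3) gives $\bar R-E_i(\tau)<10\xi$. With $\varphi(x)=-\log(1-(1+x)^{-1-a})$, we obtain
$$\log\frac1{10\xi}\le\sum_{j\le i}\varphi\Big(\frac{u_i+1-u_j}{n_j}\Big).$$
The function $\varphi$ is decreasing, and expanding the logarithm gives
$$\int_0^\infty\varphi=\sum_{m\ge1}\frac1{m(m(1+a)-1)}\le\frac1a+1\le\frac2a.$$
Now sum over $i$. For fixed $j$, the numbers $u_i+1-u_j$ are distinct positive integers, so their terms add up to at most $n_j\int_0^\infty\varphi$. Since $\sum_jn_j\le N$, we get $|G|\log\frac1{10\xi}\le2N/a$. By the choice of $\xi$, this says $|G|\le\alpha N$.

### C.4. The output

Return the first $T$ entries of the final stack with confidence $\kappa'=h/N$. If there are fewer entries, complete the run with zero replies. Lemma 6 gives
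$$\min\{h,2g-h\}\ge(\sigma-2\alpha)N.$$

If $g\ge T$, the returned entries form a safe stack at time $N$. Their total mass is then at most $2N$ in part (1) and at most $N^{1+a}$ in part (2). We have $F^2=O_\delta(\log T)$ and $F^2=O(1/a)$, respectively. So the adaptive result is right, with score $h/N\ge\sigma-2\alpha$.

If $g<T$, its score is at least $-h/N\ge\sigma-2\alpha-2T/N\ge\sigma-4\alpha$. Together with (8), this proves part (1).

In part (2), rescaling the extra column gives an estimate of $AVc_\tau$ in each round. In sound rounds its error is at most $\nu\|Vc_\tau\|$, and these squared errors sum to at most $4N\nu^2$. Decode the estimates by Lemma 5 with weights $\kappa_\tau$. Taking $H$ to be the set of sound rounds shows that the batch result has score at least $\sigma-2\alpha$. Here right means error at most $48\alpha^{-3/2}\nu=O_{\delta,a}(\rho)$.

Report the smaller of the two confidences, and call the joint result right if both results are. The joint score is at least the smaller of the two scores. By (8), it is at least the margin minus $10\alpha=\delta$. ∎

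### C.5. Proof of Corollary 8

Run $M=\lceil J/\delta\rceil$ rounds of Algorithm 1, where each entry is now the result of a whole task. Entries after the $J$-th are dummies with no error. Each round makes one call to Proposition 7(2), on the following two tasks:

- The adaptive task concatenates whichever of the tasks following $P$ and $P^-$ are adaptive.
- The batch task concatenates whichever of them are batch tasks, the matrix $V$ of each batch entry of $P$, and $W/\sqrt T$ for each adaptive entry of $P$. The concatenation is divided by $\sqrt{J+2}$.

Pad both tasks to length $(J+2+M)T$. A union bound shows that all $M$ score guarantees hold with probability at least $1-e^{-T}$.

Measure batch errors in units of $C_1\rho$ and adaptive errors in units of $C_1\rho T^{(1+a)/2}$. For large $C_1=C_1(\delta,a,J)$, a right call estimates the error of every stored entry to within one unit. It also produces candidates with error at most one unit.

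In round $\tau$, let a stack pass if all its estimated errors are at most $2\tau+1$. Call it safe if all its true errors are at most $2\tau$, and call a round sound if its call is right. In a sound round, safe stacks pass. A passing stack is safe at time $\tau+1$, even with its candidate added. So no round is gray.

The rounds use equally many queries, so their margins sum to at least $2\delta M$. Lemma 6 gives $g\ge\min\{h,2g-h\}\ge\delta M\ge J$. The first $J$ entries therefore have errors of at most $2M$ units. ∎

## Appendix D. Proof of Theorem 3

Work on the event of Corollary 8 with $J=6$. In this appendix, implicit constants depend only on $\delta$ and $a$, and not on the constant $C$ in (3). Put $\varrho=\rho/\Delta$, and consider a cycle whose starting vector has cosine $c\ge\gamma/2$.

Let $\tilde\zeta_t$ and $\zeta_t$ be the errors of the reference and corrected runs. They have the form
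$$\tilde\zeta_t=\|\tilde v_t\|\varepsilon_t^{(1)},\qquad\zeta_t=\|\tilde v_t\|\varepsilon_t^{(2)}+\|v_t-\tilde v_t\|\varepsilon_t^{(3)}.$$
Corollary 8 gives $\sum_t\|\varepsilon_t^{(i)}\|^2=O(\rho^2T^{1+a})$ for $i=1,3$, and $\sum_t\pi_t\|\varepsilon_t^{(2)}\|^2=O(\rho^2)$. Let $f_t^{(i)}=4r\|\varepsilon_t^{(i)}\|/\Delta$. By Cauchy–Schwarz and the definition of $\pi_t$, there is $\beta=O(\varrho\Lambda T^{a/2})$ such that
$$\sum_tf_t^{(i)}\le\beta\quad(i=1,2,3),\qquad\sum_t(q^t+q^{T-1-t})f_t^{(2)}=O(\varrho).\tag{9}$$

Condition (3) implies $\varrho\le C^{-1}\omega^{1/2}(\Delta/L)^{a/2}$. Also $T^a=O(\Lambda(L/\Delta)^{a/2})$, and $\omega^{1/2}\Lambda^3$ is bounded by an absolute constant. So for large $C$,
$$\beta^2\le\varrho,\qquad\beta\le1/8.\tag{10}$$

**The reference run.** With the coordinates of Appendix A, set $\tilde S_t=\ell^{-t}(\|\tilde x_t\|+\|\tilde z_t\|)$. By (5) and (6), $\tilde S_{t+1}\le(1+2f_t^{(1)})\tilde S_t$. Thus $\tilde S_t\le2e^{2\beta}\le3$, and $\sum_t\ell^{-t}\|\tilde\zeta_t\|/L\le3\beta$. Substituting this into (5) gives the further bound
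$$\tilde S_t\le q^t+c+6\beta.$$

**The difference of the runs.** The sequence $v_t-\tilde v_t$ obeys the same recurrence, with zero initial values and errors $\zeta_t-\tilde\zeta_t$. Let $D_t$ be its analogue of $\tilde S_t$. Then
$$D_{t+1}\le(1+2f_t^{(3)})D_t+6(f_t^{(1)}+f_t^{(2)}),$$
so $D_t\le12\beta e^{2\beta}\le16\beta$.

**The corrected run.** By (6), $\ell^{-t}\|\zeta_t\|/L\le f_t^{(2)}\tilde S_t+16\beta f_t^{(3)}$. Summing (5) and using (9) gives
$$\|\ell^{-T}x_T-x_0\|\le O(\varrho)+\beta c+22\beta^2,$$
$$\ell^{-T}\|z_T\|\le q^T+\sum_{t<T}q^{T-t}\big(3f_t^{(2)}+16\beta f_t^{(3)}\big)\le q^T+O(\varrho)+16\beta^2.$$
By (3) and (10), for large $C$ we have $\ell^{-T}\|x_T\|\ge c/2$ and $\ell^{-T}\|z_T\|\le\omega/50$. Now (6) gives
$$\sin\theta(v_T)\le\frac{\omega}{2c}.$$

The first cycle has $c\ge\gamma$, so its output has sine at most $1/2$. The second cycle then has $c\ge1/2$, so its output has sine at most $\omega\le\sqrt{\mathrm{tol}}$. ∎

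## Appendix E. Proof of Proposition 4

All instances have the form $A=\Delta uu^\top$ for a unit vector $u$. In the first two parts, take $w_0=e_1$ and $u_\pm=\cos\vartheta\,e_1\pm\sin\vartheta\,e_2$, with corresponding matrices $A_\pm$. No vector is at angle less than $\vartheta$ from both lines. So if the oracle behaves identically on the two instances, the algorithm fails on one of them with probability at least $1/2$.

1. Take $\vartheta=\pi/4$. Answer the first $\lfloor Q/2\rfloor$ queries with $A_+$ and the rest with $A_-$.

2. Answer every query with $(A_++A_-)/2$. This matrix differs from each of $A_\pm$ by $\Delta\sin\vartheta\cos\vartheta$ in operator norm.

3. Take $u=\gamma w_0+\sqrt{1-\gamma^2}\,u'$, with $u'$ uniform on the unit sphere of $w_0^\perp$. Answer zero whenever that is accurate, and answer exactly otherwise. Fix the algorithm's randomness, and consider its $Q$ queries and its output when all answers are zero. These vectors do not depend on $u'$. By the spherical cap bound, each such $v$ satisfies $|v^\top u'|\le\gamma\|v\|$ except with probability $2e^{-(d-1)\gamma^2/2}$. If they all do, the oracle really does answer zero throughout, and the output has cosine at most $2\gamma$. A union bound and averaging give a fixed $u$ with the claimed probability. ∎
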